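# Estimation of Payoff Parameters in Linear Quadratic Network Games with an Unknown Graphon

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear quadratic game among $N$ agents on an undirected network sampled from a graphon, with degrees of order $d\gg\log N$. We estimate the peer effect from the agents' labels and one equilibrium, with no knowledge of the links or of the graphon. We assume piecewise Lipschitz primitives, a contraction condition, a positive graphon equilibrium, and a peer effect bounded away from zero.

With Gaussian payoff shocks of size $\sigma\ge0$ and label-dependent standalone returns, a ratio of two weighted sample cumulants has error $O_P\big(d^{k-1}(\sigma+d^{-1/2})^k/\sqrt N+1/d\big)$ whenever this tends to zero. Here $k=3$ if $\sigma$ is known and $k=4$ otherwise. With non-Gaussian shocks of unknown law, a constant standalone return and a nonconstant graphon equilibrium, a second estimator has error $O_P(d/\sqrt N+1/d)$ for $d=o(\sqrt N)$.

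The first term of each bound is unimprovable when $d$ grows polynomially and, in the Gaussian case, $\sigma$ lies between $d^{-1/2}$ and a small constant. For shocks of fixed size in this range, uniformly consistent estimation is possible exactly when $d$ is $o(N^{1/4})$, $o(N^{1/6})$ and $o(N^{1/2})$, respectively. If the shocks are Gaussian, $d=N^{o(1)}$ and the graphon equilibrium is injective, the graphon itself can be recovered.

## I. INTRODUCTION

A planner who wants to steer a population of interacting agents needs to know how strongly each agent responds to its neighbors. This peer effect must be inferred from behavior, and the standard methods for doing so require the network [3]. Since links are costly to record and often private, it is natural to ask how little network information is enough.

Existing answers substitute other data for the network. These include repeated observations of the same agents [4], many separate groups [5], an estimate of the network's distribution [6], and a noisy copy of the network [7]. Variance contrasts [8], [9] compare many groups of known membership.

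For a single large network, Al Taha and Parise [1], building on Parise and Ozdaglar [2], assume that the planner knows the agents' labels and the graphon that generated the links. They fit the equilibrium of the graphon game to the observed one. In homogeneous linear quadratic (LQ) games, this identifies the parameters exactly when the local aggregate is nonconstant [1, Proposition 3]. The method therefore needs the graphon, and it fails on Erdős–Rényi networks, which is a form of the reflection problem [10].

We show that on sufficiently sparse networks *the symmetry of links can replace knowledge of the graphon*. Informally, let $a$ be the effect of one link, $W$ the graphon and $\bar s$ the graphon equilibrium. Without shocks, the action of an agent with label $x$ is nearly a sum of independent contributions from its neighbors. Its $k$th cumulant is then

$$\kappa_k(x)\approx a^k d\int W(x,y)\,\bar s(y)^k\,dy .$$

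Because $W$ is symmetric, the same double integral appears in $\int\kappa_3\bar s^2$ and in $\int\kappa_2\bar s^3$. Their ratio is $a$, and the unknown graphon cancels.

We turn this observation into estimators that account for payoff shocks and equilibrium feedback. Under the regularity conditions of Section II, and with $\tau=\sigma+d^{-1/2}$, we obtain the following.

| Shocks | Further conditions | Error, apart from a term $1/d$ | Consistent for fixed $\sigma>0$ when |
|---|---|---|---|
| Gaussian, $\sigma$ known | none | $d^2\tau^3/\sqrt N$ | $d=o(N^{1/4})$ |
| Gaussian, $\sigma$ unknown | none | $d^3\tau^4/\sqrt N$ | $d=o(N^{1/6})$ |
| Unknown law, with a nonzero cumulant of known order $r\ge3$ | constant standalone return, nonconstant $\bar s$ | $d/\sqrt N$ | $d=o(N^{1/2})$ |

For the shock-free payoffs of [1], the first row gives consistency whenever $\log N\ll d\ll N$, including on Erdős–Rényi networks. We also prove lower bounds matching all three rows. They hold for polynomially growing $d$ and, in the Gaussian rows, for $\sigma$ between $d^{-1/2}$ and a small constant.

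Several ingredients have precedents. Reading a jump size from a ratio of cumulants goes back to the theory of shot noise [11]. Fluctuations around a mean-field limit are used in [12] to estimate the density of a hidden Erdős–Rényi graph from long trajectories. The loss of information at large degree is studied for observed networks in [13], [14]. Li and Lunde [15] use leave-one-out identities and the Efron–Stein inequality on sparse graphons, as we do, but their target is the mean outcome. Our lower bounds use a cumulant expansion from random matrix theory [19]. To our knowledge, the cancellation of an unknown graphon and the resulting thresholds are new.

Sections II and III set up the game and the estimators. Section IV bounds their errors, and Section V gives the lower bounds and the recovery of the graphon. The Appendix contains the remaining proofs.

*Notation:* For $u,v\in\mathbb R^N$, let $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$, and let $\operatorname{Cov}(u,v)$ be their empirical covariance. Functions act on vectors entrywise. We write $\kappa_k$ for a $k$th cumulant, $\kappa(X^{[\alpha]},Y^{[\beta]})$ for the joint cumulant of $\alpha$ copies of $X$ and $\beta$ copies of $Y$, and $Z$ for a standard normal variable. The symbol $O_2(x)$ denotes a variable with $L^2$ norm $O(x)$, and $O_*(x)$ one with every $L^p$ norm $O(x)$. Constants and $O_P$ bounds are uniform over the games that satisfy the stated assumptions.

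## II. RECAP ON SAMPLED NETWORK GAMES

### A. Finite network games

The labels $t_1,\dots,t_N$ are independent and uniform on $[0,1]$. Let $W:[0,1]^2\to[0,1]$ be symmetric and write $W_{ij}=W(t_i,t_j)$. Each pair of agents is linked independently with probability $p_{ij}=(d/N)W_{ij}$. The adjacency matrix $P$ is symmetric with zero diagonal.

Agent $i$ chooses $s_i\in\mathbb R$ to maximize

$$-\tfrac12s_i^2+\big(\theta(t_i)+\sigma\varepsilon_i+\eta z_i\big)s_i,\qquad z_i=\frac1d\sum_jP_{ij}s_j .$$

Here $\theta$ is the standalone return, $\eta$ is the peer effect, and $\sigma\in[0,1]$. The shocks $\varepsilon_i$ are i.i.d. with mean zero and variance one, and are independent of labels and links. With $a=\eta/d$ and $\theta_i=\theta(t_i)$, a Nash equilibrium solves

$$s=\theta+\sigma\varepsilon+aPs. \tag{1}$$

The case $d=N$, $\sigma=0$ with constant $\theta$ is the homogeneous LQ game of [1] with an interior equilibrium.

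### B. Graphon games

The graphon equilibrium solves $\bar s(x)=\theta(x)+\eta\int W(x,y)\bar s(y)\,dy$. Fix a small constant $c>0$ and a partition of $[0,1]$ into finitely many intervals of positive length, called communities.

**Assumption 1 (Regularity).**

1. $c\le|\eta|\le1/c$ and $|\eta|\sup_x\int W(x,y)\,dy\le1-c$.
2. $|\theta|\le1/c$. On each community, $\theta$ and every $W(\cdot,y)$ are $(1/c)$-Lipschitz.
3. $\iint W\ge c$ and $\bar s\ge c$.

**Assumption 2 (Degrees and shocks).** $d\le N$, $d/\log N\to\infty$, and $\|\varepsilon_i\|_{L^p}\le p/c$ for all $p\ge1$.

Under these assumptions, (1) has a unique solution with probability tending to one. We use the sampled version of $\bar s$, defined by

$$m=\theta+\eta\mathbf Wm,\qquad(\mathbf Wu)_i=\frac1N\sum_jW_{ij}u_j .$$

With probability tending to one, $\max_i|m_i-\bar s(t_i)|\le N^{-1/3}$ (Appendix A).

## III. THE PARAMETER ESTIMATION PROBLEM

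The planner knows $d$ and the communities, and observes the pairs $(t_i,s_i)$. The network, the graphon and $\theta$ are all unknown.

Agents with nearly equal labels serve as replicates. To form *cells* of size $n$, sort each community by label, cut it into consecutive groups of $n$ agents, and discard the remainder. Number the members of a cell $1,\dots,n$, and let $\operatorname{avg}$ denote the average over cells. Put $H_0=1$, $H_1=s_1$ and

$$H_k=\frac1k\operatorname{Re}\Big(\sum_{j=1}^ke^{2\pi\mathrm ij/k}s_j\Big)^k,\qquad k\ge2 .$$

If the $s_j$ were i.i.d., $\mathbb EH_k$ would be their $k$th cumulant, by Good's formula [16]. Indeed, the inner sum has zero cumulants below order $k$, and its $k$th cumulant is $k\kappa_k$. For $k\ge2$, $H_k$ is invariant under a common shift of the actions.

For a Lipschitz function $f$, use cells of size $k+3$ to define

$$T^f_{k,l}=\operatorname{avg}\Big[f(t_1)\big(H_k-\sigma^2\mathbf 1_{k=2}\big)\big(s_{k+1}+s_{k+2}-s_{k+3}\big)^l\Big].$$

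We omit $f$ when $f=1$. Only $T_{2,l}$ requires knowledge of $\sigma$. For $k\in\{3,4\}$, our estimators are

$$\hat\eta_k=d\,\frac{T_{k,k-1}}{T_{k-1,k}},\qquad\hat\theta_k=\frac{T_{1,3}-d^2T_{3,1}/\hat\eta_k^2}{T_{0,3}} . \tag{2}$$

**Remark.** The scale $d$ only fixes the units of $\eta$. The estimates $\hat\eta_k/d$ of the per-link effect $a$, and $\hat\theta_k$, do not use it.

## IV. PARAMETER ESTIMATION PROPERTIES

Throughout, let

$$\tau=\sigma+d^{-1/2},\qquad\nu=\frac1d+\frac1{\sqrt N},\qquad\rho_k=\frac{d^{k-1}\tau^k}{\sqrt N}.$$

### A. Gaussian shocks

Let $M_k(u)=\mathbb E(u+\sqrt3\,\sigma Z)^k$. The factor $3$ comes from feedback. A neighbor contributes the variance of its own shock once, and the agent's shock, returning through that neighbor, contributes twice more. The combination $s_{k+1}+s_{k+2}-s_{k+3}$ reproduces this tripled variance without knowledge of $\sigma$.

**Proposition 1 (Cumulant expansion).** *Suppose that Assumptions 1 and 2 hold and the shocks are Gaussian. For fixed $k\ge2$, $l\ge0$ and $f$,*

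$$d^{k-1}T^f_{k,l}=\eta^k\big\langle f(t)M_l(m),\mathbf WM_k(m)\big\rangle+O_P(\rho_k+1/d+d/N).$$

*For $k\in\{0,1\}$, $T^f_{k,l}=\langle f(t)m^k,M_l(m)\rangle+O_P(\nu)$.*

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and the shocks are Gaussian, with $\sigma=0$ allowed. Take $k=3$ if $\sigma$ is known and $k=4$ otherwise. If $\rho_k\to0$, then*

$$\hat\eta_k-\eta=O_P(\rho_k+1/d).$$

*If $\theta$ is constant, then $\hat\theta_k-\theta$ satisfies the same bound.*

*Proof.* Let $\Gamma_{k,l}=\langle M_l(m),\mathbf WM_k(m)\rangle$. Symmetry of $W$ gives $\Gamma_{k,l}=\Gamma_{l,k}$. Since $M_k(u)\ge u^k$ for $u\ge0$, Assumption 1 keeps $\Gamma_{k,l}$ bounded away from zero with probability tending to one.

We have $\rho_{k-1}\le\rho_k$ and $d/N\le\rho_3$. Writing $e=\rho_k+1/d$, Proposition 1 gives

$$d^{k-1}T_{k,k-1}=\eta^k\Gamma_{k,k-1}+O_P(e),\qquad d^{k-2}T_{k-1,k}=\eta^{k-1}\Gamma_{k,k-1}+O_P(e).$$

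Dividing proves the first claim.

If $\theta$ is constant, then $m=\theta+\eta\mathbf Wm$ and $M_1(m)=m$ give

$$\langle m,M_3(m)\rangle=\theta\langle\mathbf 1,M_3(m)\rangle+\eta\Gamma_{1,3}.$$

Also $d^2T_{3,1}=\eta^3\Gamma_{1,3}+O_P(e)$. Substituting both into (2) proves the second claim. ∎

For $\sigma=0$ and $k=3$, the error is $O_P(\sqrt{d/N}+1/d)$. The estimation of $\eta$ requires no exclusion restriction: the label may affect both an agent's links and its standalone return.

### B. Shocks with an unknown distribution

Non-Gaussian shocks make the problem easier. Feedback multiplies an agent's own shock by a factor that depends on its degree, and higher cumulants reveal this factor at order $1/d$. Write $c_k=\kappa_k(\sigma\varepsilon_i)$.

**Assumption 3 (Non-Gaussian identifiability).** $\theta$ is constant, $\operatorname{Var}\bar s(t_1)\ge c$, and $|c_r|\ge c$ for a known integer $r\ge3$.

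The condition on $\bar s$ is a quantitative form of the identifiability condition in [1, Proposition 3]. On cells of size $r+2$, define

$$K_{k,l}=\operatorname{avg}\Big[H_k\prod_{j=1}^ls_{r+j}\Big],\qquad R_{k,l}=K_{k,l}-K_{k,0}K_{0,l},\qquad\hat A_l=\frac{d\,R_{r,l}}{rK_{r,0}},$$

and set

$$\tilde\eta=\frac{d\,R_{2,1}-(3K_{2,0}+K_{0,2})\hat A_1+K_{0,1}\hat A_2}{R_{1,2}} .$$

**Proposition 2 (First-order expansion).** *Suppose that Assumptions 1 and 2 hold. Let $u_2=\eta^2\mathbf W(m^2+3\sigma^2)$ and $u_r=rc_r\eta^2\mathbf W\mathbf 1$. For $k\in\{2,r\}$ and $l\in\{1,2\}$,*

$$d\,R_{k,l}=\operatorname{Cov}(u_k,m^l)+O_P(d/\sqrt N+1/d).$$

*Moreover, $K_{k,0}-c_k$, $K_{0,l}-\langle\mathbf 1,m^l\rangle$ and $R_{1,2}-\operatorname{Cov}(m,m^2)$ are $O_P(\nu)$.*

**Theorem 2.** *If Assumptions 1–3 hold and $d=o(\sqrt N)$, then*

$$\tilde\eta-\eta=O_P(d/\sqrt N+1/d).$$

*Proof.* Let $\mu_l=\langle\mathbf 1,m^l\rangle$ and $A_l=\operatorname{Cov}(\eta^2\mathbf W\mathbf 1,m^l)$. By symmetry,

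$$\langle m^2-\mu_2,\mathbf W(m-\mu_1)\rangle=\langle m-\mu_1,\mathbf W(m^2-\mu_2)\rangle .$$

Multiply by $\eta^2$ and use $\eta\mathbf Wm=m-\theta$, with $\theta$ constant. This gives

$$\eta\operatorname{Cov}(m,m^2)=\operatorname{Cov}(u_2,m)-(3\sigma^2+\mu_2)A_1+\mu_1A_2 .$$

By Proposition 2, the numerator of $\tilde\eta$ estimates the right side, and its denominator estimates $\operatorname{Cov}(m,m^2)$, each with the stated error. Finally, $\operatorname{Cov}(m,m^2)\ge2(\min_im_i)\operatorname{Cov}(m,m)$, which is bounded away from zero with probability tending to one. ∎

## V. LIMITS OF ESTIMATION AND RECOVERY OF THE GRAPHON

### A. Lower bounds

**Theorem 3.** *There is an absolute constant $\sigma_0>0$ with the following property. Let $c$ be sufficiently small, depending only on $r$, and let $N^c\le d\le N$. Then there is $c'>0$ such that, for all large $N$, each case below contains two games that satisfy Assumptions 1 and 2 and whose laws of $(t_i,s_i)_{i\le N}$ are within total variation distance $1/2$.*

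*(a) Let $k\in\{3,4\}$ and $d^{-1/2}\le\bar\sigma\le\sigma_0$. The games have constant $W$, constant $\theta$ and Gaussian shocks. Both have $\sigma=\bar\sigma$ if $k=3$, and both have $\sigma\in[\bar\sigma/2,\bar\sigma]$ if $k=4$. Their values of $\eta$, and also of $\theta$, differ by at least*

$$c'\min\{1,\ d^{k-1}\bar\sigma^k/\sqrt N\}.$$

*(b) The games satisfy Assumption 3 with the same law of shocks. Their values of $\eta$ differ by at least $c'\min\{1,d/\sqrt N\}$.*

Under one of the two games, any estimator errs by at least half the gap with probability at least $1/4$. Combining this with Theorems 1 and 2 gives the thresholds.

**Corollary 1.** *In the ranges of $c$, $d$ and $\bar\sigma$ of Theorem 3, and under Assumptions 1 and 2, $\eta$ has a uniformly consistent estimator if and only if $\rho\to0$, where:*

- *$\rho=d^2\bar\sigma^3/\sqrt N$ for Gaussian shocks of known size $\bar\sigma$;*
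- *$\rho=d^3\bar\sigma^4/\sqrt N$ for Gaussian shocks of unknown size at most $\bar\sigma$;*
- *$\rho=d/\sqrt N$ under Assumption 3.*

*If $\rho\to0$ and $\rho\ge1/d$, then $\rho$ is the minimax rate in probability.*

In particular, on the dense networks of [1], known Gaussian shocks of size $N^{-1/2}$ already rule out uniformly consistent estimation when the graphon is unknown.

### B. Recovering the graphon

**Theorem 4.** *Fix a game that satisfies Assumptions 1 and 2 and has Gaussian shocks of unknown size. If $d=N^{o(1)}$ and $\bar s$ is injective, then $(\eta,\theta,W)$ can be estimated consistently in the uniform norm.*

Under these conditions, one equilibrium supplies all the inputs of the graphon-based interventions of [2].

## VI. CONCLUSIONS

For regular LQ games on undirected sampled networks, labels and one equilibrium suffice to estimate the peer effect up to explicit degree thresholds. These thresholds are sharp in the ranges of Theorem 3.

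Our bounds do not determine whether the term $1/d$ is necessary, and we prove no lower bound for Gaussian shocks smaller than $d^{-1/2}$. As in [1], the labels must capture all heterogeneity in link probabilities. Bounded degrees and nonlinear best responses remain open.

## APPENDIX

### A. Auxiliary lemmas

We condition on the labels. Let $\ell_B$ be the range of the labels in a cell $B$. Apply Hoeffding's inequality to $\mathbf W\mathbf 1$ and $\mathbf W\bar s$, and use the $O_P(\log N/N)$ bound on uniform spacings. With probability tending to one,

$$|\eta|\max_i(\mathbf W\mathbf 1)_i\le1-\tfrac c2,\qquad\max_i|m_i-\bar s(t_i)|\le N^{-1/3},\qquad\max_B\ell_B\le N^{-1/2}. \tag{3}$$

We assume (3). Within a cell, $\theta_i$, $m_i$ and $W_{ij}$ vary with $i$ by $O(\ell_B)$. Put $\delta_B=(1+N\ell_B)/\sqrt N$. Since $\sum_B\ell_B\le1$, we have $\operatorname{avg}\delta_B=O(N^{-1/2})$.

Call a graph *good* if $|a|$ times its maximum degree is at most $q:=1-c/4$. By Chernoff's bound, this fails with probability $N^{-\omega(1)}$, even if one link is added. Whenever a graph or subgraph is not good, we replace its adjacency matrix by zero. All variables below have moments bounded by powers of $N$. Hence such exceptional events change each estimate by $N^{-\omega(1)}$, and we ignore them.

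Let $G=(I-aP)^{-1}$. The Neumann series gives

$$\sum_j|G_{ij}|\le C,\qquad|G_{ij}-\mathbf 1_{i=j}|\le C/d . \tag{4}$$

Thus each $s_i$ has bounded moments conditionally on $P$. These facts persist if vertices are deleted or one link receives any weight in $[0,1]$.

For a set $B$ of bounded size, let $s^B$ and $G^B$ refer to the game with $B$ deleted. For $j\notin B$,

$$s_j-s_j^B=a\sum_{i\in B}\sum_{l\notin B}G^B_{jl}P_{li}s_i=O_*(1/d). \tag{5}$$

Lemmas 1 and 2 use only Assumption 2, boundedness of $\eta$ and the $\theta_i$, and the first bound in (3).

**Lemma 1.** *$s_i-m_i=O_*(\tau)$ and $\mathbb Es_i-m_i=O(1/d)$.*

*Proof.* Let $x=s-m$ and $x^i=s^{\{i\}}-m$. By (1) and (5),

$$x_i=\sigma\varepsilon_i+a\sum_j(P_{ij}-p_{ij})m_j+a\sum_{j\ne i}P_{ij}x^i_j+O_*(1/d).$$

By Bernstein's inequality, the first two terms are $O_*(\tau)$. Their mean is $O(1/N)$. Jensen's inequality gives

$$\Big|a\sum_jP_{ij}x_j^i\Big|^p\le q^{p-1}|a|\sum_jP_{ij}|x^i_j|^p,$$

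and row $i$ of $P$ is independent of $x^i$. Therefore $\max_i\|x_i\|_{L^p}\le C\tau+q\max_i\|x_i\|_{L^p}$. Likewise, $\max_i|\mathbb Ex_i|\le C/d+q\max_i|\mathbb Ex_i|$. ∎

**Lemma 2.** *Put $\xi_i=(s_i-m_i)/\tau$. Let $B$ range over disjoint sets of bounded size, and let $\psi_B$ be a polynomial in $(\varepsilon_i,\xi_i,G_{ii})_{i\in B}$ with bounded degree and coefficients. Then $\operatorname{Var}\sum_B\psi_B\le CN$.*

*Proof.* The Efron–Stein inequality [18] bounds the variance by half the sum of the mean squared changes caused by resampling one independent variable. A link $jl$ contributes $p_{jl}\mathbb E[(1-P_{jl})\Delta^2]$, where $\Delta$ is the effect of adding it.

Resampling $\varepsilon_j$ changes $\xi_i$ by $(\sigma/\tau)G_{ij}\Delta\varepsilon_j$. Adding the link $jl$ changes $\xi_i$ and $G_{ii}$ by

$$(a/\tau)(G_{ij}s_l^++G_{il}s_j^+)\qquad\text{and}\qquad a(G_{ij}G^+_{li}+G_{il}G^+_{ji}),$$

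where $+$ refers to the new graph. Note that $|a|/\tau\le Cd^{-1/2}$.

Let $g_{Bj}=\sum_{i\in B}(|G_{ij}|+\mathbf 1_{i=j})$. By (4), its sums over $B$ and over $j$ are bounded. In the two cases, $\psi_B$ changes by at most

$$g_{Bj}R_BR'\qquad\text{and}\qquad d^{-1/2}(g_{Bj}+g_{Bl})R_BR'.$$

Here $R_B$ is a polynomial in $(|\varepsilon_i|,|\xi_i|)_{i\in B}$, so it is $O_*(1)$ by Lemma 1. The factor $R'$ has bounded moments given $P$.

Put $y_B=\mathbb E[R_B^4\mid P]^{1/2}$. By Cauchy–Schwarz, the conditional mean squares of the total changes are at most

$$C\sum_Bg_{Bj}y_B\qquad\text{and}\qquad Cd^{-1}\sum_B(g_{Bj}+g_{Bl})y_B .$$

Summing over $j$, and over links with weights $p_{jl}\le d/N$, gives $C\sum_B\mathbb Ey_B\le CN$. ∎

Now fix a cell $B$ with first member $o$. A single agent, with $\ell_B=0$, is also allowed. Let $\mathcal F$ be generated by the shocks and links among agents outside $B$. For $i\in B$ and $j\notin B$, let $P'_{ij}\sim\text{Bernoulli}(p_{oj})$ be generated from the same uniform variable as $P_{ij}$.

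Fix an integer $L\ge2$ at least as large as the cumulant orders under consideration, and define

$$U_i=a\sum_{j\notin B}P'_{ij}s^B_j,\qquad V_i=a^2\sum_{j\notin B}P'_{ij}G^B_{jj},\qquad Y_i=(\theta_o+\sigma\varepsilon_i+U_i)\sum_{n=0}^LV_i^n .$$

Given $\mathcal F$, the $Y_i$ are i.i.d. Outside a negligible event, $|V_i|\le C/d$.

**Lemma 3 (Decoupling).** *For $i\in B$ and polynomials $g$ with bounded degree and coefficients:*

*(a) $s_i-Y_i=O_2(\tau\delta_B+d^{-L-1})$, and both $s_i-m_o$ and $Y_i-m_o$ are $O_*(\tau)$.*

*(b) $\mathbb Eg\big((Y_i)_{i\in B}\big)=\mathbb Eg\big((m_o+\sigma\varepsilon_i)_{i\in B}\big)+O(\nu)$.*

*(c) $N^{-1}\sum_{j\notin B}W_{oj}\,g(s^B_j)=N^{-1}\sum_jW_{oj}\,\mathbb Eg(m_j+\sigma\varepsilon_j)+O_2(\nu)$.*

*Proof.* Let $\tilde U_i,\tilde V_i$ be defined with $P$ in place of $P'$. Substituting (5) into (1) gives

$$(1-\tilde V_i)s_i=\theta_i+\sigma\varepsilon_i+\tilde U_i+\sum_{i'\in B}(aP_{ii'}+Q_{ii'})s_{i'},$$

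where $Q_{ii'}=a^2\sum P_{ij}G^B_{jl}P_{i'l}$, summed over $j,l\notin B$ with $(i',l)\ne(i,j)$.

Put $p=d/N$. Then $\mathbb E(aP_{ii'})^2\le C/(dN)$. Expanding the square according to which links coincide, and using (4),

$$\mathbb EQ_{ii'}^2\le Ca^4(p^2N+p^3N+p^4N^2)\le C/(dN).$$

The actions have bounded moments given the links. So the last sum in the equation for $s_i$ is $O_2(\tau/\sqrt N)$.

Since $|p_{ij}-p_{oj}|\le C\ell_Bd/N$, both $\tilde U_i-U_i$ and $\tilde V_i-V_i$ are $O_2(\sqrt{\ell_B/d}+\ell_B)=O_2(\tau\delta_B)$. Also $|\theta_i-\theta_o|\le C\tau\delta_B$. Expand $(1-\tilde V_i)^{-1}$ to order $L$, and again condition on the links to bound the factor multiplying $\tilde V_i-V_i$. This proves the first claim in (a).

Next, write

$$Y_i=m_o+\sigma\varepsilon_i+X_i+a\sum_{j\notin B}p_{oj}(s^B_j-m_j)+O_*(1/d),\qquad X_i=a\sum_{j\notin B}(P'_{ij}-p_{oj})s_j^B .$$

By Rosenthal's inequality, $X_i=O_*(d^{-1/2})$. It has mean zero given $\mathcal F$ and all the shocks. By (5) and Lemmas 1 and 2, the other sum is both $O_*(\tau)$ and $O_2(\nu)$. Together with Lemma 1 and $\ell_B\le\tau$, this completes (a). A second-order Taylor expansion in the $X_i$ gives (b).

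For (c), replace $s^B$ by $s$ using (5). Replace the average by its mean using Lemma 2. Then apply (a) and (b) to single agents. ∎

**Lemma 4 (Conditional cumulants).** *Let $k\ge2$. For Gaussian shocks,*

$$\kappa_k(Y_i\mid\mathcal F)=\sigma^2\mathbf 1_{k=2}+d^{1-k}\big[\eta^k(\mathbf WM_k(m))_o+O_2(\nu+d/N)\big].$$

*For general shocks and $k\in\{2,r\}$,*

$$\kappa_k(Y_i\mid\mathcal F)=c_k+d^{-1}(u_k)_o+O_2(d^{-2}+N^{-1/2}).$$

*Proof.* All cumulants are conditional on $\mathcal F$, and we drop the index $i$. Independence of the links gives

$$\kappa(U^{[\alpha]},V^{[\beta]})=a^{\alpha+2\beta}\sum_{j\notin B}\kappa_{\alpha+\beta}(P'_j)\,(s^B_j)^\alpha(G^B_{jj})^\beta, \tag{6}$$

where $\kappa_n(P'_j)=p_{oj}(1+O(d/N))$. So a joint cumulant of $n$ variables from $\{U,dV\}$ is $O_*(d^{1-n})$.

The Leonov–Shiryaev formula [17] expresses a joint cumulant of $n$ products as a sum over those partitions of all their factors that connect the $n$ products. Each term is the product of the cumulants of the blocks. Connectedness forces $\sum(|\text{block}|-1)\ge n-1$. Hence a joint cumulant of $n$ *polynomials* in $(U,dV)$ is also $O_*(d^{1-n})$.

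*Gaussian shocks.* Given $(U,V)$, the variable $Y$ is normal. Its mean and variance have the form

$$A=\theta_o+U+d^{-1}A_1,\qquad S=\sigma^2+2\sigma^2V+d^{-2}S_1,$$

where $A_1,S_1$ are polynomials in $(U,dV)$ with bounded coefficients. The formal identity $\mathbb Ee^{zY}=\mathbb Ee^{zA+z^2S/2}$ yields

$$\kappa_k(Y)=\sum_{\alpha+2\beta=k}\frac{k!}{\alpha!\,\beta!\,2^\beta}\,\kappa(A^{[\alpha]},S^{[\beta]}).$$

Expand by multilinearity. Constants contribute only $\sigma^2\mathbf 1_{k=2}$. Each term containing $A_1$ or $S_1$ is $O_*(d^{-\beta-1}d^{1-\alpha-\beta})=O_*(d^{-k})$. By (4) and (6), the remaining terms add up to

$$a^k\sum_{j\notin B}p_{oj}\sum_{\alpha+2\beta=k}\frac{k!\,(2\sigma^2)^\beta}{\alpha!\,\beta!\,2^\beta}(s^B_j)^\alpha+O_*\big(d^{1-k}(1/d+d/N)\big).$$

The inner sum is $\mathbb E_Z(s_j^B+\sqrt2\sigma Z)^k$. Lemma 3(c) adds a further variance $\sigma^2$ and gives $M_k$.

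*General shocks.* Put $Y^0=\theta_o+\sigma\varepsilon+U$ and

$$\bar V=\mathbb E[V\mid\mathcal F]=\eta^2(\mathbf W\mathbf 1)_o/d+O(d^{-2}).$$

Since $Y=Y^0+Y^0V+O_*(d^{-2})$,

$$\kappa_k(Y)=(1+k\bar V)\kappa_k(Y^0)+k\,\kappa\big(Y^0(V-\bar V),(Y^0)^{[k-1]}\big)+O_*(d^{-2}).$$

In the Leonov–Shiryaev expansion of the second term, every nonzero summand contains a joint cumulant of $V$ with at least one $U$. By (6), it is $O_*(d^{-2})$.

Finally, $\kappa_k(Y^0)=c_k+\kappa_k(U)$. By (6) and Lemma 3(c),

$$\kappa_2(U)=d^{-1}\eta^2(\mathbf W(m^2+\sigma^2))_o+O_2(d^{-2}+N^{-1/2}),$$

while $\kappa_k(U)=O_*(d^{-2})$ for $k\ge3$. ∎

### B. Auxiliary lemmas for the proof of Theorem 3

Here the shocks are Gaussian, $d\ge N^c$, $0<\eta\le3/4$, $W\le1/2$ and $\sigma\ge d^{-1/2}/2$. We call a graph good if its maximum degree is at most $d$, a condition that does not depend on the parameters. Put $b=a/\sigma$. Then

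$$a\le b\le2d^{-1/2},\qquad a\le4\sigma^2,\qquad\tau\le3\sigma .$$

Fix a measurable function $F$ of $s$ with $|F|\le1$. We will bound derivatives of $\mathbb EF$ with respect to the parameters. Put $\mathcal L(X)=\operatorname{Cov}(X,F(s))$, the probabilistic covariance at the current parameter value. Subtracting a constant from $F$ does not affect these derivatives, so we may compute as if $\mathcal L(X)=\mathbb E[XF]$ and $|F|\le2$.

Given $P$, the density of $s$ is $\det(I-aP)\prod_i\sigma^{-1}\varphi(\varepsilon_i)$, where $\varphi$ is the standard normal density and $\varepsilon=(s-\theta-aPs)/\sigma$. Treat $P_{ij}=P_{ji}$ as a real variable, and differentiate with $s$ held fixed. For a polynomial $X$ in $\varepsilon$, $s$ and $G$,

$$\partial_{ij}\mathbb E[XF\mid P]=\mathbb E[(DX)F\mid P],\qquad DX=\partial_{ij}X+(b\varepsilon_is_j+b\varepsilon_js_i-2aG_{ij})X .$$

The derivatives needed are

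$$\partial_{ij}\varepsilon_i=-bs_j,\qquad\partial_{ij}G_{ii}=2aG_{ii}G_{ij},\qquad\partial_{ij}G_{ij}=a(G_{ii}G_{jj}+G_{ij}^2).$$

Let $h_\alpha(i)=b^\alpha\mathrm{He}_\alpha(\varepsilon_i)$, where $\mathrm{He}_\alpha$ is the probabilists' Hermite polynomial. Then

$$(\partial_{ij}+b\varepsilon_is_j)\,h_\alpha(i)=s_jh_{\alpha+1}(i).$$

A *pair monomial* is an expression

$$X=a^\mu\;h_\alpha(i)s_i^\beta G_{ii}^\gamma\;\;h_{\alpha'}(j)s_j^{\beta'}G_{jj}^{\gamma'}\;\;G_{ij}^\lambda$$

with $\mu+\alpha'\ge\beta+\gamma$, $\mu+\alpha\ge\beta'+\gamma'$ and $\mu\ge\lambda$. Its *weight* is $\mu+\alpha+\alpha'$. Given $P$, all its $L^p$ norms are $O(a^\mu b^{\alpha+\alpha'})$.

The rules above show that $DX$ is a linear combination of pair monomials whose weight is larger by one and whose exponent $\mu$ is no smaller. Below, $D^n1$ denotes $D^n$ applied to the constant $1$.

**Lemma 5 (Link expansion).** *Define polynomials $q_n(p)$ by*

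$$\sum_{n\ge1}q_nz^n=\frac{e^z-1}{1-p+pe^z},$$

*and let $q'_0=1$ and $q'_n=(1-p)q_n$. For a pair monomial $X$ and fixed $L$, with coefficients evaluated at $p_{ij}$,*

$$\mathcal L(P_{ij}X)=p_{ij}\Big[\sum_{n=0}^Lq'_n\mathcal L(D^nX)+O(b^{L+1})\Big],\qquad\frac{\partial\,\mathbb EF}{\partial p_{ij}}=\sum_{n=1}^Lq_n\mathcal L(D^n1)+O(b^{L+1}).$$

*Moreover, $a\,\partial_a\mathbb EF=\sum_{i<j}\mathcal L(P_{ij}D1)$.*

*Proof.* Let $\omega\sim\text{Bernoulli}(p)$. The identities

$$\Phi(1)=\sum_{n=0}^Lq'_n\mathbb E\Phi^{(n)}(\omega),\qquad\Phi(1)-\Phi(0)=\sum_{n=1}^Lq_n\mathbb E\Phi^{(n)}(\omega)$$

hold for polynomials $\Phi$ of degree at most $L$. To see this, take $\Phi(x)=e^{zx}$ and compare coefficients of powers of $z$. By Taylor's theorem, they hold for smooth $\Phi$ with error $O(\sup_{[0,1]}|\Phi^{(L+1)}|)$.

Apply them to $\mathbb E[XF\mid P]$ and $\mathbb E[F\mid P]$ as functions of $P_{ij}$. Their derivatives of order $L+1$ are $O(b^{L+1})$. The last claim holds because the density depends on $a$ and $P$ only through $aP$. ∎

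Note that $q_1=1$, and that both $q_n$ and $q'_n$ equal $1/n!+O(p)$. Since $d\ge N^c$, we can fix $L\ge4$ so that $Nd\,b^{L+1}\le1/d$ for large $N$.

For the rest of this subsection, $W\equiv w$, $p=wd/N$, and $\theta\in[1/2,2]$ is constant. Fix $k\in\{3,4\}$ and write

$$S[\psi]=\sum_i\psi(i),\qquad\Sigma[X]=\frac1N\sum_{i\ne j}X(i,j),\qquad\delta=\sqrt N\,b^k+\frac1d .$$

A *local monomial* is $\psi(i)=a^\mu h_\alpha(i)s_i^\beta G_{ii}^\gamma$ with $\mu\ge\beta+\gamma$. Its weight is $\mu+\alpha$ and its *degree* is $\beta+\gamma$.

**Lemma 6 (Projection).** *Let $X$ be a pair monomial that has $\mu\ge1$, or has weight at least two, or is $h_1(i)s_j$ or $h_1(j)s_i$. If $\lambda\ge1$, then $\mathcal L(\Sigma[X])=O(1/d)$. If $\lambda=0$, write $X=a^\mu\chi(i)\chi'(j)$. Then*

$$\mathcal L(\Sigma[X])=a^\mu(\mathbb E\chi')\,\mathcal L(S[\chi])+a^\mu(\mathbb E\chi)\,\mathcal L(S[\chi'])+O(1/d).$$

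*The two terms are bounded multiples of $\mathcal L(S[\cdot])$ applied to the local monomials $a^{\mu+\alpha'}\chi$ and $a^{\mu+\alpha}\chi'$. Both have the same weight as $X$.*

*Proof.* The case $\lambda\ge1$ follows from (4), since then $\mu\ge1$.

For $\lambda=0$, center both sums in

$$\Sigma[X]=a^\mu N^{-1}\big(S[\chi]S[\chi']-S[\chi\chi']\big).$$

By Lemma 2, the product of the centered sums and the diagonal term each contribute $O(a^\mu b^{\alpha+\alpha'})$ in $L^1$. This is $O(1/d)$ if $\mu\ge1$ or the weight is at least two. For $X=h_1(i)s_j$, Lemmas 1 and 2 bound the same two terms by $Cb(\tau+N^{-1/2})\le Ca$.

Finally, $\partial s_i/\partial\varepsilon_i=\sigma G_{ii}$ given $P$. Gaussian integration by parts therefore gives $\mathbb E\chi=O(a^\alpha)$ and $\mathbb E\chi'=O(a^{\alpha'})$. ∎

Call a quantity *reduced* if it equals

$$\sum_{\alpha=1}^{k-1}e_\alpha\mathcal L(S[h_\alpha])+O(\delta),$$

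where the coefficients $e_\alpha=O(\sigma^2)$ are continuous in the parameters and do not depend on $F$.

**Lemma 7 (Reduction).** *For every local monomial $\psi$ with $\mu\ge1$, the quantity $\mathcal L(S[\psi])$ is reduced.*

*Proof.* If the weight is at least $k$, Lemma 2 gives $\mathcal L(S[\psi])=O(\sqrt Nb^k)$. We use downward induction on the weight and, at each weight, upward induction on the degree. In degree zero, $\psi=a^\mu h_\alpha$, and the claim follows from $a=O(\sigma^2)$.

Let $X$ be a pair monomial with $\mu\ge1$ and the same weight as $\psi$. Since $aNp=\eta w$, Lemma 5 gives

$$\mathcal L\Big(\sum_{i\ne j}aP_{ij}X\Big)=\eta w\,\mathcal L(\Sigma[X])+\text{reduced}. \tag{7}$$

Indeed, the terms with $n\ge1$ have larger weight, so Lemma 6 and the induction hypothesis apply to them.

*Case $\gamma\ge1$.* Write $\psi=\chi G_{ii}$. The identity $G_{ii}=1+a\sum_jP_{ij}G_{ij}$ gives

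$$S[\psi]=S[\chi]+\sum_{i\ne j}aP_{ij}\,\chi(i)G_{ij}.$$

The monomial $\chi$ has lower degree. The second term is reduced by (7) and Lemma 6.

*Case $\gamma=0$, $\beta\ge1$.* Write $\psi=\chi s_i$. Equation (1) and the Hermite recurrence give

$$\psi(i)=\theta\chi(i)+\sigma^2a^{\mu-1}h_{\alpha+1}(i)s_i^{\beta-1}+\alpha a^{\mu+1}h_{\alpha-1}(i)s_i^{\beta-1}+\sum_jaP_{ij}\chi(i)s_j .$$

The first three terms have the same weight as $\psi$ and lower degree. The induction hypothesis covers them, except for the second when $\mu=1$. That term is then $\sigma^2h_{\alpha+1}(i)$, which has the required form.

By (7) and Lemma 6, the last term contributes

$$\eta w\big[(\mathbb Es_i)\,\mathcal L(S[\chi])+(\mathbb E\chi)\,\mathcal L(S[s])\big]+\text{reduced}.$$

The first summand is reduced by induction. For the second, there are three possibilities.

- If $\beta\ge2$, it is a bounded multiple of $\mathcal L(S[a^{\mu+\alpha}s])$, and this monomial has lower degree.
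- If $\beta=1$ and $\alpha\ge1$, it vanishes because $\mathbb E\chi=0$.
- If $\beta=1$ and $\alpha=0$, it equals $\eta w\,\mathcal L(S[\psi])$. Since $\eta w\le1/2$, we move it to the left side.

All coefficients are built from the parameters and from expectations that are continuous in them. ∎

Only monomials of weight less than $k$ affect the coefficients $e_\alpha$. The constants in $e_\alpha=O(\sigma^2)$ are therefore absolute.

### C. Omitted proofs

**Proof of Proposition 1.** Let $k\ge2$. By shift invariance, $\tau^{-k}(H_k-\sigma^2\mathbf 1_{k=2})$ is a polynomial in the $\xi_i$ with bounded coefficients. Lemma 2 therefore gives $T^f_{k,l}-\mathbb ET^f_{k,l}=O_2(\tau^k/\sqrt N)$.

Now consider the expectation of the summand of one cell. Its gradient on the segment between $(s_i)_{i\in B}$ and $(Y_i)_{i\in B}$ is $O_*(\tau^{k-1})$. By Lemma 3(a), replacing $s$ by $Y$ costs $O(\tau^k\delta_B+d^{-k-1})$.

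The $Y_i$ are conditionally i.i.d. By Good's formula, the resulting conditional expectation is

$$f(t_o)\big(\kappa_k(Y\mid\mathcal F)-\sigma^2\mathbf 1_{k=2}\big)\,\mathbb E\big[(Y_1+Y_2-Y_3)^l\mid\mathcal F\big].$$

Apply Lemma 4 to the middle factor. Then use

$$\mathbb E(Y_1+Y_2-Y_3)^l=M_l(m_o)+O(\nu),$$

which follows from Lemma 3(b).

Averaging over cells rather than agents changes the normalized main term by $O(1/N)$. Since $\operatorname{avg}\delta_B=O(N^{-1/2})$ and $N^{-1/2}\le\rho_k$, the first claim follows. For $k\in\{0,1\}$, Lemmas 2, 3(a) and 3(b) suffice. ∎

**Proof of Proposition 2.** Repeat the preceding argument, using the second part of Lemma 4 and $\mathbb E\prod_{j\le l}Y_j=m_o^l+O(\nu)$. For $k\in\{2,r\}$ and $0\le l\le2$, this gives

$$K_{k,l}-c_kK_{0,l}=d^{-1}\langle u_k,m^l\rangle+O_P(d^{-2}+N^{-1/2}).$$

For $k\in\{0,1\}$, it gives $K_{k,l}=\langle m^k,m^l\rangle+O_P(\nu)$. The claims follow from the identity

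$$R_{k,l}=(K_{k,l}-c_kK_{0,l})-(K_{k,0}-c_k)K_{0,l}. \qquad ∎$$

**Proof of Theorem 3(a).** The labels are independent of $s$ and can be ignored. Consider the parameter box

$$\theta\in[\tfrac12,2],\qquad\eta\in[\tfrac14,\tfrac34],\qquad w\in[\tfrac{w_0}2,2w_0],\qquad\sigma\in[\tfrac{\bar\sigma}2,\bar\sigma],$$

where $w_0\le1/4$ is an absolute constant chosen below. For small $c$, these games satisfy Assumption 1.

The expression $D^n1$ equals $h_n(i)s_j^n+h_n(j)s_i^n$ plus monomials with $\mu\ge1$ or with $\alpha,\alpha'\ge1$. Lemmas 6 and 7 thus give

$$\tfrac12\mathcal L(\Sigma[D^n1])=(\mathbb Es_i^n)\,\mathcal L(S[h_n])+\text{reduced}.$$

The first term is $O(\delta)$ if $n\ge k$. By Lemma 1, $\mathbb Es_i^n=m^n+O(\sigma^2)$, where now $m=\theta/(1-\eta w)\ge1/2$.

Lemma 5 then yields

$$p\,\partial_p\mathbb EF=Np\sum_{\alpha=1}^{k-1}A_\alpha\mathcal L(S[h_\alpha])+O(d\delta),\qquad a\,\partial_a\mathbb EF=Np\sum_{\alpha=1}^{k-1}A'_\alpha\mathcal L(S[h_\alpha])+O(d\delta).$$

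The coefficients are continuous in the parameters, do not depend on $F$, and satisfy

$$A_\alpha=\frac{m^\alpha}{\alpha!}+O(\sigma^2+w),\qquad A'_\alpha=\frac{m^\alpha}{(\alpha-1)!}+O(\sigma^2+w),$$

with absolute constants. With $v=\sigma^2$, differentiating the Gaussian density also gives

$$\partial_\theta\mathbb EF=\frac{\mathcal L(S[h_1])}a,\qquad\partial_v\mathbb EF=\frac{\mathcal L(S[h_2])}{2a^2}.$$

Choose $\sigma_0$ and $w_0$ small. Then $A_{k-1}$ is bounded away from zero, and

$$\Lambda:=A'_{k-1}/A_{k-1}=k-1+O(\sigma^2+w).$$

Consider the differential equation

$$\dot a=a,\qquad\dot p=-\Lambda p,\qquad\dot v=-2a^2Np\,(A'_2-\Lambda A_2),\qquad\dot\theta=-aNp\,(A'_1-\Lambda A_1).$$

For $k=3$, we have $\dot v=0$. Start from $\theta=1$, $\eta=1/2$ and $w=w_0$, with $\sigma=\bar\sigma$ if $k=3$ and $\sigma=3\bar\sigma/4$ if $k=4$.

We have $\dot v=O(1/d)=O(\bar\sigma^2)$ and $\dot\theta=O(1)$. By Peano's theorem, a solution exists and stays in the box up to a constant time $u_0>0$. Along it, $\dot\eta=\eta$ and

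$$\dot\theta=\eta w\big((k-2)m+O(\sigma^2+w)\big).$$

Both derivatives are bounded below by a positive constant.

By construction, every term $\mathcal L(S[h_\alpha])$ cancels along this path. Uniformly in $F$,

$$\Big|\frac{\mathrm d}{\mathrm du}\mathbb EF\Big|\le Cd\delta\le C\big(1+\sqrt N\,d^{1-k}\bar\sigma^{-k}\big).$$

Stop at a small constant multiple of $\min\{1,d^{k-1}\bar\sigma^k/\sqrt N\}$. The laws at the two endpoints are then within total variation distance $1/4+N^{-\omega(1)}$, and $\eta$ and $\theta$ have moved by the required amounts. ∎

**Proof of Theorem 3(b).** Take $\theta=1$ and

$$\eta(u)=\tfrac12e^u,\qquad W_u(x,y)=\tfrac12e^{-u}xy,\qquad0\le u\le\tfrac14 .$$

The graphon equilibrium is nonconstant and does not depend on $u$.

Let the payoff shock be $Z_i/2+\zeta_i$, where the $Z_i$ are standard normal and the $\zeta_i$ are independent centered Bernoulli variables. Choose the Bernoulli parameter so that $\kappa_r(\zeta_i)\ne0$. This is possible because that cumulant is a nonzero polynomial in the parameter. Assumptions 1–3 hold for small $c$.

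Revealing $\zeta$ can only increase the total variation distance. Given $\zeta$ and the labels, the shocks are Gaussian with $\sigma=1/2$, the standalone returns $1+\zeta_i$ are bounded, and $b=O(1/d)$. Lemma 5 applies. Since $q'_0=q_1=1$, its first-order terms cancel:

$$\frac{\mathrm d}{\mathrm du}\mathbb EF=\sum_{i<j}p_{ij}\sum_{n=2}^L(q'_{n-1}-q_n)\,\mathcal L(D^n1)+O(1/d).$$

Each coefficient is $d/N$ times a polynomial in $t_it_j$ with bounded coefficients. Each monomial has weight at least two.

By (4), monomials containing $G_{ij}$ contribute $O(db^2)$. Every other monomial contributes $d/N$ times a product of two sums over agents, less a diagonal term. By Lemma 2, its centered $L^1$ norm is $O(d\sqrt Nb^2)$.

The derivative is therefore $O(\sqrt N/d)$. Stop at a small constant multiple of $\min\{1,d/\sqrt N\}$. ∎

**Proof of Theorem 4.** Let $\mathcal G$ be the set of quadruples $(\eta,\sigma,\theta,W)$ that satisfy Assumption 1, with $\sigma\in[0,1]$. By the Arzelà–Ascoli theorem, $\mathcal G$ is compact in the uniform norm.

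Since $d=N^{o(1)}$, every $\rho_k$ tends to zero. Let $f$ range over the monomials, and let $k\ge3$ and $l\ge0$. Proposition 1 and the law of large numbers give, in probability,

$$T^f_{0,l}\to\int fM_l(\bar s),\qquad d^{k-1}T^f_{k,l}\to\eta^k\iint f(x)M_l(\bar s(x))\,W(x,y)\,M_k(\bar s(y))\,dx\,dy .$$

These countably many limits are continuous on $\mathcal G$. We claim that no other point of $\mathcal G$ shares them with the true game.

The first family determines $\bar s$ through $l=1$, and then $\sigma$ through $l=2$. The ratio used in Theorem 1 determines $\eta$. The second family then determines $\int W(x,y)M_k(\bar s(y))\,dy$ for all $x$ and all $k\ge3$.

Suppose that $W'$ gives the same values. Fix $x$, and let $\pi$ be the image under $\bar s$ of the signed measure $(W-W')(x,y)\,dy$. Let $\pi'$ be the convolution of $\pi$ with the normal law of variance $3\sigma^2$. The signed measure $u^3\pi'(du)$ has exponential moments, and all its ordinary moments vanish. So it is zero, and $\pi'$ is supported at the origin.

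If $\sigma>0$, then $\pi'$ has a density. If $\sigma=0$, it is supported in $[c,\infty)$. In both cases $\pi'=0$, and hence $\pi=0$. Injectivity of $\bar s$ and piecewise continuity give $W=W'$. The equilibrium equation then determines $\theta$, which proves the claim.

Enumerate the statistics as $\hat\Lambda_n$, setting any undefined one to zero, and their limits as $\Lambda_n$. Minimize

$$\sum_n2^{-n}\min\{1,|\hat\Lambda_n-\Lambda_n(g)|\}$$

over $g\in\mathcal G$. This criterion converges uniformly in probability to a continuous function whose only zero is the true game. By compactness, its minimizer is consistent. ∎
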